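# THE UNDIRECTED *m*-PERIPATETIC SALESMAN PROBLEM: LOWER BOUNDS FOR 2-INDEX FORMULATIONS AND ALGORITHMS

Claude

*Autonomous unpublished manuscript*

**Abstract**

The *m-Peripatetic Salesman Problem* ($m$-PSP) asks for $m$ edge disjoint Hamiltonian cycles of least total cost on $n$ vertices. Its 2-index model has one variable per edge but is only a relaxation. For every fixed $m\ge2$, we prove that making this model exact without new variables requires at least $n^{(1+1/(2m+1)-o(1))n}$ linear inequalities, which is superexponentially more than $n!$. The bound holds even if all inequalities aggregated from problems with fewer than $m$ cycles are already present. For the directed 2-PSP, the smallest exact arc formulation has $n^{(2-o(1))n}$ inequalities. We also construct undirected instances with costs 1 and 2 on which the 2-index algorithm of Duchenne, Laporte and Semet needs $n^{(m-o(1))n}$ feasibility cuts, even if these cuts are made minimal. This exponent is best possible.

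**Key Words:** Peripatetic Salesman Problem, Relaxation Complexity, Hamiltonian Decomposition, Branch-and-Cut.

**Résumé**

Pour tout $m\ge2$ fixé, nous montrons qu'il faut au moins $n^{(1+1/(2m+1)-o(1))n}$ inégalités pour rendre exact, sans nouvelle variable, le modèle à 2 indices du $m$-PSP. La plus petite formulation exacte du 2-PSP orienté, dans les variables d'arcs, en compte $n^{(2-o(1))n}$. Enfin, l'algorithme à 2 indices peut exiger $n^{(m-o(1))n}$ coupes de réalisabilité.

**Mots clefs :** voyageur péripatétique, taille des formulations, décomposition hamiltonienne.

## 1 Introduction

Let $G=(V,E)$ be the complete graph on $n$ vertices, with a cost $c_e$ on each edge. A solution of the undirected *$m$-Peripatetic Salesman Problem* ($m$-PSP) is a set of $m$ Hamiltonian cycles no two of which share an edge, and a cheapest solution is sought. The case $m=1$ is the *Traveling Salesman Problem* (TSP). Throughout this article $m\ge2$ is fixed, $n$ is large, and implied constants may depend on $m$.

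The problem is due to Krarup [15], and De Kort [6] treated the case $m=2$ by branch-and-bound. Duchenne, Laporte and Semet [7] gave an exact 3-index model with $O(m2^n)$ constraints, and a 2-index relaxation that records only which edges are used. In [8] they showed that comb and clique tree inequalities of the TSP, summed over the $m$ cycles, remove some infeasible integer solutions of this relaxation. Their algorithm removes the others by solving a feasibility problem and adding a cut, and they report that this step takes most of the computing time. It is natural to ask whether further families of inequalities could make it unnecessary.

The number of inequalities needed to describe a set of binary vectors was studied by Jeroslow [13], who showed that a parity condition on $d$ variables needs $2^{d-1}$ of them. Kaibel and Weltge [14] extended this measure under the name *relaxation complexity*. By embedding a parity condition in the TSP, they proved that its relaxation complexity is $2^{\Theta(n)}$. Large families of facets of the polytope of even permutations were found by Cunningham and Wang [5] and by Hood and Perkinson [12]. We know of no earlier superexponential bound for the $m$-PSP.

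This article establishes three limits on the 2-index approach. First, an exact 2-index formulation needs at least $n^{(1+1/(2m+1)-o(1))n}$ inequalities beyond all those aggregated from problems with fewer cycles. Its minimum size is therefore $n^{\Theta(n)}$. Because the exponent exceeds 1, superexponentially many inequalities are needed even up to renumbering of the vertices. Second, for the directed 2-PSP the same method gives the sharp value $n^{(2-o(1))n}$. Third, on a single metric instance the algorithm of [8] may need $n^{(m-o(1))n}$ feasibility cuts, whereas there are at most $n^{mn}$ graphs to cut off.

Section 2 describes the model. Section 3 constructs graphs whose feasibility is decided by the sign of a permutation. The bounds on formulations are proved in Section 4 and the bound on algorithms in Section 5. Conclusions follow in Section 6.

## 2 2-index formulation

We identify a spanning subgraph of $G$ with its incidence vector $x$, and write $x(F)=\sum_{e\in F}x_e$. For $S\subset V$, let $\delta(S)$ be the set of edges with exactly one end in $S$. The constraints of the 2-index model can be written as

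$$x(\delta(\{i\}))=2m\qquad(i\in V),\tag{1}$$

$$x(\delta(S))\ge 2m\qquad(\emptyset\ne S\subsetneq V),\tag{2}$$

$$x_e\in\{0,1\}\qquad(e\in E).\tag{3}$$

Let $X_k$ be the set of unions of $k$ edge disjoint Hamiltonian cycles, and let $\mathcal C_k$ be its convex hull. A $2m$-regular graph is *feasible* if it belongs to $X_m$. An *exact 2-index formulation* is a system of linear inequalities in the $x_e$, with arbitrary real coefficients, whose set of binary solutions is $X_m$. An equation counts as two inequalities.

Suppose that $1\le k<m$ and that $\alpha x\le\alpha_0$ is valid for $\mathcal C_k$. Averaging over all choices of $k$ cycles among $m$ shows that

$$\alpha x\le \frac mk\,\alpha_0\tag{4}$$

is valid for $\mathcal C_m$. We call (4) an *aggregated inequality*. Let $Y_m\supseteq X_m$ be the set of binary vectors satisfying all aggregated inequalities.

The case $k=1$ includes (1), (2), and the strong comb and clique tree inequalities of [8]. In particular, the points of $Y_m$ are solutions of (1)–(3). They therefore satisfy every inequality valid for that model, such as the strong 2-matching inequalities.

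The same averaging gives $\frac{k}{m-1}\mathcal C_{m-1}\subseteq\mathcal C_k$ for $k<m$. Hence, for binary $x$,

$$\frac{m-1}{m}\,x\in\mathcal C_{m-1}\quad\Longrightarrow\quad x\in Y_m.\tag{5}$$

A *completion* is a set of inequalities valid for $\mathcal C_m$ such that every point of $Y_m\setminus X_m$ violates at least one of them. Let $f_m(n)$ be the minimum size of a completion. Every exact 2-index formulation is a completion, and it remains one when its aggregated inequalities are deleted.

**Lemma 1.** *There are at most $n^{mn}$ graphs on $V$ that are $2m$-regular. Consequently $f_m(n)\le n^{mn}$, and some exact 2-index formulation has at most $n^{mn}+2n$ inequalities.*

*Proof.* Orient each component along an Euler tour. The graph is then determined by the $m$ successors of each vertex. Given (1) and (3), an infeasible graph with edge set $F$ is removed by $x(F)\le|F|-1$, and this inequality removes no other graph. □

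## 3 The feasibility problem on rings

Let $w=2^q$ with $q\ge2$, and let $S_w$ be the group of permutations of $\{1,\dots,w\}$. Products are read from right to left. A permutation is *cyclic* if it is a single cycle of length $w$. Since $w$ is even, cyclic permutations have sign $-1$.

### 3.1 Stages and rings

A *stage* is a simple graph whose vertex set consists of $w$ numbered *entries*, $w$ numbered *exits*, and some *inner* vertices. Entries and exits have degree $m$, inner vertices have degree $2m$, and every edge has an inner end.

A *linkage* is a set of $w$ vertex disjoint paths, each joining an entry to an exit, that cover all vertices of the stage. It *induces* the permutation $\tau$ for which entry $i$ is joined to exit $\tau(i)$. A *coloring* of a stage is a partition of its edges into $m$ linkages, called colors $1,\dots,m$.

A *ring* is obtained from a cyclic sequence of at least three stages by identifying exit $i$ of each stage with entry $i$ of the next, for all $i$. It is a simple $2m$-regular graph. If every stage is colored, each color is a 2-factor of the ring. This 2-factor is a Hamiltonian cycle if and only if the product of its permutations around the ring is cyclic.

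A *block* is a union of $m$ edge disjoint Hamiltonian paths $P_1,\dots,P_m$ on a common vertex set, where $P_k$ runs from $a_k$ to $b_k$ and these $2m$ ends are distinct. Blocks exist on every number $t\ge2m$ of vertices. Indeed, by Walecki's theorem [16], $K_{t+1}$ contains $\lfloor t/2\rfloor$ edge disjoint Hamiltonian cycles, and it suffices to keep $m$ of them and delete one vertex. A block on $2m$ vertices is a complete graph. Complete graphs are used in a similar way by Bryant and Dean [3].

Let $\varphi,\psi\in S_w$. A *rigid stage of type $(\varphi,\psi)$* has $w$ disjoint blocks $Q_1,\dots,Q_w$ on its inner vertices. In block $Q_j$:

- the ends $b_1,\dots,b_m$ are joined to exit $j$;
- the ends $a_1,\dots,a_{m-1}$ are joined to entry $\varphi^{-1}(j)$;
- the end $a_m$ is joined to entry $\psi^{-1}(j)$.

The path $P_k$, together with the two edges just attached to its ends, is *route $k$* of the block. Giving color $k$ to route $k$ in every block yields the *standard coloring*, whose colors induce $\varphi,\dots,\varphi,\psi$. The *sign* of the stage is $(\operatorname{sgn}\varphi)^{m-1}\operatorname{sgn}\psi$.

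### 3.2 A parity condition

The second half of the next proof is a classical parity argument, of the kind used by Rankin [18].

**Theorem 1.** *Consider a ring of rigid stages, possibly with further edges added inside its blocks. If this graph contains $m$ edge disjoint Hamiltonian cycles, then the product of the signs of its stages is $(-1)^m$.*

*Proof.* Let $Q$ be the vertex set of a block and let $v$ be the exit joined to it. Consider three groups of $m$ edges: those from the entries of the stage to $Q$, those from $Q$ to $v$, and those from $v$ into the next stage. The unions of two of these groups are the cuts $\delta(Q)$, $\delta(\{v\})$ and $\delta(Q\cup\{v\})$.

Each of these cuts has $2m$ edges and is crossed at least twice by each of the $m$ cycles. Thus each cycle crosses each cut exactly twice, and so uses exactly one edge from each group. It follows that each cycle traverses every block in a single path and forms a linkage in every stage. Moreover, all edges outside the blocks are used.

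Let $\tau_1,\dots,\tau_m$ be the permutations induced by the cycles in a stage of type $(\varphi,\psi)$. Put $\rho_k=\varphi^{-1}\tau_k$ and $\theta=\varphi^{-1}\psi$. For every $i$, the list $\rho_1(i),\dots,\rho_m(i)$ consists of $m-1$ copies of $i$ and one copy of $\theta(i)$.

If $\rho_k(i)=\theta(i)\ne i$, then $\rho_k$ cannot fix $\theta(i)$, so it maps $\theta(i)$ to $\theta^2(i)$. Repeating this argument shows that every nontrivial cycle of $\theta$ is a cycle of exactly one $\rho_k$, and that the $\rho_k$ have no other nontrivial cycles. Therefore

$$\prod_{k=1}^m\operatorname{sgn}\tau_k=(\operatorname{sgn}\varphi)^m\operatorname{sgn}\theta=(\operatorname{sgn}\varphi)^{m-1}\operatorname{sgn}\psi .$$

Multiply this identity over all stages. The permutations of one Hamiltonian cycle have a cyclic product, of sign $-1$. The left-hand sides therefore multiply to $(-1)^m$. □

### 3.3 The router

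We now build a short sequence of stages whose presence makes the parity condition sufficient. We use two known results.

- (Beneš [1].) There are $\mu_1,\dots,\mu_{2q-1}\in S_w$, each a product of $w/2$ disjoint transpositions, such that every $g\in S_w$ can be written as $\nu_{2q-1}\cdots\nu_1$, where $\nu_j$ is a product of some of the transpositions of $\mu_j$.
- (See Bertram [2].) Every even permutation is a product of two cyclic permutations.

Consider a rigid stage of type $(\mathrm{id},\mu_j)$. For each transposition $(i\ i')$ of $\mu_j$ we may select any color, give it to route $m$ of both $Q_i$ and $Q_{i'}$, and give the remaining colors to the other routes of each of these blocks. The selected color exchanges $i$ and $i'$, while all other colors fix them.

Take two consecutive copies of this stage, and fix $k<m$. For a given transposition, selecting color $k$ in both copies has no net effect. Selecting $k$ in the first copy and $k+1$ in the second applies the transposition to both of these colors.

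A *network* consists of such pairs of stages for $j=1,\dots,2q-1$, in this order, with blocks on $2m$ vertices. By Beneš's theorem, for every $g\in S_w$ and $k<m$ we can fix a coloring $\Gamma_k(g)$ of a network in which colors $k$ and $k+1$ induce $g$ and all other colors induce the identity.

The *router* consists of two consecutive networks for each $k=1,\dots,m-1$, in this order. It has

$$R=4(m-1)(2q-1)$$

stages. They come in identical pairs, so the product of their signs is 1.

Given $g_k,h_k\in S_w$ for $k=1,\dots,m-1$, color the two networks of index $k$ by $\Gamma_k(h_k)$ and $\Gamma_k(g_kh_k^{-1})$. Whatever the $h_k$, color $k$ then induces $g_kg_{k-1}$ across the router, where $g_0=g_m=\mathrm{id}$.

**Theorem 2.** *Let $x$ be a ring formed by a sequence of stages, not necessarily rigid, followed by the router. Suppose that this sequence has a coloring in which color $k$ induces the overall permutation $\pi_k$. Then:*

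*(a) $x\in Y_m$;*

*(b) if $\prod_{k=1}^m\operatorname{sgn}\pi_k=(-1)^m$, then $x\in X_m$.*

*Proof.* Color the router as above. Color $k$ is a Hamiltonian cycle if and only if $g_kg_{k-1}\pi_k$ is cyclic.

(a) For any $d\in\{1,\dots,m\}$ we can make all colors other than $d$ Hamiltonian. For $k=1,\dots,d-1$ in turn, choose $g_k$ so that $g_kg_{k-1}\pi_k$ is cyclic. For $k=m,m-1,\dots,d+1$ in turn, choose $g_{k-1}$ so that the same holds. Denote these choices by $g_1(d),\dots,g_{m-1}(d)$.

Now draw $d,h_1,\dots,h_{m-1}$ uniformly and independently. Conditionally on $d$, each of $h_k$ and $g_k(d)h_k^{-1}$ is uniform on $S_w$. The coloring of any one network is therefore independent of $d$. The coloring outside the router is fixed. Thus the color of any given edge is independent of $d$, and equals $d$ with probability $1/m$.

Deleting color $d$ leaves a random point of $X_{m-1}$ with expectation $\frac{m-1}{m}x$. By (5), $x\in Y_m$.

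(b) Choose $g_1,\dots,g_{m-2}$ so that colors $1,\dots,m-2$ are Hamiltonian. Put $\xi=g_{m-2}\pi_{m-1}$ and $\eta=\pi_m$. Each of $g_1,\dots,g_{m-2}$ occurs twice in the product

$$\operatorname{sgn}\xi\,\operatorname{sgn}\eta\prod_{k=1}^{m-2}\operatorname{sgn}(g_kg_{k-1}\pi_k),$$

which therefore equals $\prod_k\operatorname{sgn}\pi_k=(-1)^m$. Its last $m-2$ factors equal $-1$, so $\xi^{-1}\eta$ is even.

Write $\xi^{-1}\eta=\gamma_1\gamma_2$ with $\gamma_1$ and $\gamma_2$ cyclic, and take $g_{m-1}=\gamma_1^{-1}\xi^{-1}$. The last two colors then induce $g_{m-1}\xi=\gamma_1^{-1}$ and $g_{m-1}\eta=\gamma_2$. Hence all $m$ colors are Hamiltonian cycles. □

## 4 Polyhedral results

### 4.1 Permutations cut off by one inequality

The bounds of [13, 14] use sets of points of which a valid inequality can cut off at most one. We instead bound the number of points cut off. Exchanging two entries and applying Cibulka's theorem on reverse-free families [4] would give $w^{(1/2+o(1))w}$ per permutation. We need $w^{o(w)}$.

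View a permutation $\tau$ as the set of cells $(i,\tau(i))$ of a $w\times w$ array. The next lemma compares a permanent with a determinant, following an idea of Friedland [11]. It uses two standard theorems.

- (Egorychev [9], Falikman [10].) A doubly stochastic matrix $B$ of order $w$ satisfies $\operatorname{per}B\ge w!/w^w\ge e^{-w}$.
- (Sinkhorn and Knopp [19].) If the support of a nonnegative matrix $A$ is a nonempty union of permutations, then $A_{ij}=y_iB_{ij}z_j$ for some positive numbers $y_i,z_j$ and some doubly stochastic matrix $B$.

**Lemma 2.** *Let $r\ge4$ be an integer and let $T\subseteq S_w$. Suppose that for any $\tau_1,\dots,\tau_r\in T$, not necessarily distinct, all permutations contained in $\tau_1\cup\dots\cup\tau_r$ have the same sign. Then*

$$|T|\le\left((r+1)\,w^{3/\ln r}\right)^w .$$

*Proof.* Assume $T\neq\emptyset$. Choose $\tau_1,\dots,\tau_r\in T$ greedily, each covering as many new cells as possible, and let $U$ be their union. Let $Z$ be the average of their permutation matrices, and put $A_{ij}=\sqrt{Z_{ij}}$.

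The rows of $A$ have Euclidean norm 1, and all nonzero terms of its determinant have the same sign. By Hadamard's inequality,

$$\operatorname{per}A=|\det A|\le1.$$

Write $A_{ij}=y_iB_{ij}z_j$ as above, and let $\Lambda=\sum_i\ln y_i+\sum_j\ln z_j$. Then $\operatorname{per}A=e^{\Lambda}\operatorname{per}B\ge e^{\Lambda-w}$, so $\Lambda\le w$. Since $Z$ and $B$ are doubly stochastic with support $U$,

$$
\begin{aligned}
\frac12\sum_{U}Z_{ij}\ln\frac1{Z_{ij}}
&=\sum_UZ_{ij}\ln\frac{A_{ij}}{Z_{ij}}
=\Lambda+\sum_UZ_{ij}\ln\frac{B_{ij}}{Z_{ij}}\\
&\le\Lambda+\sum_U(B_{ij}-Z_{ij})=\Lambda\le w.
\end{aligned}
$$

At most $w$ cells have $Z_{ij}>1/2$. Every other cell of $U$ has $1/r\le Z_{ij}\le1/2$. By concavity and $r\ge4$, such a cell satisfies $Z_{ij}\ln(1/Z_{ij})\ge(\ln r)/r$. Hence

$$|U|\le w+\frac{2wr}{\ln r}\le\frac{3wr}{\ln r}.$$

If some $\tau\in T$ has $s$ cells outside $U$, then each greedy step covered at least $s$ new cells. Thus $s\le|U|/r\le3w/\ln r$.

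To specify $\tau\in T$, record for each row either an index $j$ such that $\tau$ agrees with $\tau_j$ in that row, or the fact that there is none. Then record the values of $\tau$ in the at most $3w/\ln r$ rows of the second kind. This gives the bound. □

**Theorem 3.** *Let $\ell_1,\dots,\ell_K$ be real $w\times w$ matrices, and write $\ell_j(\sigma)=\sum_i\ell_j(i,\sigma(i))$. Let $\varepsilon\in\{-1,1\}$, and suppose that*

$$\sum_{j=1}^K\ell_j(\sigma_j)\ge\beta\tag{6}$$

*holds for every $(\sigma_1,\dots,\sigma_K)\in S_w^K$ with $\prod_j\operatorname{sgn}\sigma_j=\varepsilon$. Then, for every integer $r\ge4$, the number of tuples violating (6) is at most*

$$2^K\,(w!)^r\left((r+1)\,w^{3/\ln r}\right)^{Kw}.\tag{7}$$

*Proof.* Let $\sigma_j^*$ minimize $\ell_j$ over $S_w$. By duality for the assignment problem, we may subtract constants from the rows and columns of $\ell_j$, and adjust $\beta$, so that all entries are nonnegative and $\ell_j(\sigma_j^*)=0$.

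If now $\beta\le0$, no tuple violates (6). Otherwise $(\sigma_1^*,\dots,\sigma_K^*)$ violates (6), so its sign product is $-\varepsilon$. Replacing its $j$th member shows that

$$\operatorname{sgn}\tau\ne\operatorname{sgn}\sigma_j^*\quad\Longrightarrow\quad\ell_j(\tau)\ge\beta.\tag{8}$$

Let $T_j=\{\sigma\in S_w:\ell_j(\sigma)<\beta/r\}$. By nonnegativity, a permutation $\tau$ contained in a union of $r$ members of $T_j$ has $\ell_j(\tau)<\beta$. By (8) it has the sign of $\sigma_j^*$. Lemma 2 therefore applies to $T_j$.

In a tuple violating (6), fewer than $r$ indices $j$ have $\sigma_j\notin T_j$. There are at most $2^K$ choices for this set of indices, and at most $(w!)^r$ choices for the corresponding permutations. Lemma 2 bounds the number of choices for each of the others. □

### 4.2 The size of a completion

**Theorem 4.** *For every fixed $m\ge2$ and all sufficiently large $n$,*

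$$f_m(n)\ \ge\ n^{\left(1+\frac1{2m+1}\right)n}\,e^{-O(n\sqrt{\ln n})}.$$

*Proof.* We define a family of rings indexed by tuples of permutations. We then show that a valid inequality cuts off few of its members, although many are infeasible.

*Free stages.* Take a block on $2m$ vertices. Add a vertex $u$ joined to $a_1,\dots,a_m$ and a vertex $v$ joined to $b_1,\dots,b_m$. The resulting simple graph $J$ has $m(2m+1)$ edges, partitioned into $m$ Hamiltonian paths from $u$ to $v$. Orient each edge along its path.

Choose a permutation $\sigma_e\in S_w$ for every edge $e$ of $J$. The corresponding *free stage* has vertices $(p,i)$ for $p\in V(J)$ and $1\le i\le w$. For each oriented edge $e=(p,p')$ and each $i$, it has an edge joining $(p,i)$ to $(p',\sigma_e(i))$. Its entries are the $(u,i)$ and its exits are the $(v,i)$.

The edges arising from the $k$th path of $J$ form a linkage, which induces the product of the $\sigma_e$ along that path. A free stage thus has a coloring in which the signs of the $m$ colors multiply to $\prod_e\operatorname{sgn}\sigma_e$.

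*The family.* Let $r=\lceil e^{\sqrt{\ln n}}\rceil$, and let $w$ be the power of two with $n/(2r^2)<w\le n/r^2$. Put

$$L=\left\lfloor\frac{n}{(2m+1)w}\right\rfloor-R-1,\qquad K=m(2m+1)L.$$

Since $R=O(\ln n)$, we have $L\ge1$ for large $n$, and

$$Lw=\frac n{2m+1}-o\!\left(\frac n{\ln n}\right),\qquad Kw\le mn,\qquad \ln w=\ln n-O(\sqrt{\ln n}).\tag{9}$$

Form a ring from $L$ free stages, one fixed rigid stage of type $(\mathrm{id},\mathrm{id})$, and the router. Excluding exits, each free stage and each router stage has $(2m+1)w$ vertices. At least $(2m+1)w$ vertices remain for the fixed stage, and we choose its block sizes so that the ring has exactly $n$ vertices.

Identify these vertices with $V$ once and for all. Each $\sigma\in S_w^K$ then gives a graph $x(\sigma)$, and distinct tuples give distinct graphs. By Theorem 2, every $x(\sigma)$ lies in $Y_m$, and $x(\sigma)\in X_m$ whenever $\prod_j\operatorname{sgn}\sigma_j=(-1)^m$.

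*Members cut off by one inequality.* Each edge of $x(\sigma)$ is either fixed or corresponds to one cell of one $\sigma_j$. An inequality valid for $\mathcal C_m$, evaluated at $x(\sigma)$, therefore takes the form (6). It satisfies the hypothesis of Theorem 3 with $\varepsilon=(-1)^m$. The logarithm of (7) is at most

$$K+rw\ln w+Kw\left(\ln(r+1)+\frac{3\ln w}{\ln r}\right)=O(n\sqrt{\ln n}),\tag{10}$$

because $Kw\le mn$ and $rw\ln w\le(n\ln n)/r$. Hence a valid inequality cuts off at most $e^{O(n\sqrt{\ln n})}$ members of the family.

*Infeasible members.* For one free stage, choose $\varphi,\psi\in S_w$ and a permutation $\lambda_p\in S_w$ for each of the $2m$ block vertices $p$ of $J$. Put $\lambda_v=\mathrm{id}$ and define

$$
\sigma_{(p,p')}=\lambda_{p'}\lambda_p^{-1}\ \ (p\ne u),\qquad
\sigma_{(u,a_k)}=\lambda_{a_k}\varphi\ \ (k<m),\qquad
\sigma_{(u,a_m)}=\lambda_{a_m}\psi .
$$

For each $j$, the inner vertices $(p,\lambda_p(j))$ induce a block $Q_j$, and the stage is rigid of type $(\varphi,\psi)$. The $\lambda_p$ can be recovered from the $\sigma_e$ by following a Hamiltonian path of $J$ backwards from $v$. The permutations $\varphi$ and $\psi$ can then be recovered as well. We thus obtain $(w!)^{2m+2}$ distinct rigid stages.

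Make such a choice in each of the $L$ free stages. Multiplying one $\psi$ by a fixed transposition reverses the product of the signs of the stages. Exactly half of the choices therefore violate the condition of Theorem 1. By (9) and $w!\ge(w/e)^w$, the family contains at least

$$\tfrac12\,(w!)^{(2m+2)L}\ \ge\ n^{\frac{2m+2}{2m+1}n}\,e^{-O(n\sqrt{\ln n})}$$

points of $Y_m\setminus X_m$. A completion must cut off all of them, and (10) gives the result. □

For $m=2$ the bound is $n^{(6/5-o(1))n}$. For every fixed $m\ge2$, it rules out any completion whose members are each determined by an ordering of the vertices and $O(n)$ further bits. This covers families with one inequality per vertex partition, per path, or per tuple of boundedly many vertex sets.

Call two inequalities, or two facets, *equivalent* if one is obtained from the other by renumbering the vertices.

**Theorem 5.** *For fixed $m\ge2$ and large $n$, every completion contains at least $n^{n/(2m+1)}e^{-O(n\sqrt{\ln n})}$ pairwise inequivalent inequalities. The same lower bound holds for the number of pairwise inequivalent facets of $\mathcal C_m$ that are not defined by any aggregated inequality.*

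*Proof.* An equivalence class has at most $n!\le n^n$ members, so the first statement follows from Theorem 4.

For the second, choose one defining inequality for each facet, taking an aggregated one whenever possible. The chosen inequalities that are not aggregated, together with at most $n^2$ inequalities describing the affine hull of $\mathcal C_m$, form a completion. There are thus at least $f_m(n)-n^2$ facets of the required kind, and we divide by $n!$. □

### 4.3 The directed case

In the directed 2-PSP, a solution is a union of two arc disjoint Hamiltonian circuits of the complete digraph. Blocks are then unnecessary, and the argument gives the exact exponent.

**Theorem 6.** *For large $n$, the minimum number of inequalities in the arc variables whose binary solutions are exactly the solutions of the directed 2-PSP lies between $n^{2n}e^{-O(n\sqrt{\ln n})}$ and $n^{2n}+4n$.*

*Proof.* The upper bound follows as in Lemma 1, from the $2n$ degree equations and one cut per infeasible digraph.

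For the lower bound, suppose $\varphi(i)\ne\psi(i)$ for all $i$. A *directed stage* of type $(\varphi,\psi)$ has no inner vertices, and has arcs from entry $i$ to exits $\varphi(i)$ and $\psi(i)$. These arcs take the place of the routes. Since the $\mu_j$ have no fixed points, the router has a directed version.

We also use one *padding stage*. For each $i$ it contains a path on at least two inner vertices, with arcs in both directions. There are arcs from entry $i$ to both ends of this path, and from both ends to exit $i$. This stage splits into two directed linkages inducing the identity, and every Hamiltonian circuit induces the identity on it.

In a ring of these stages, every Hamiltonian circuit forms a linkage in each stage. The remainder of the proof of Theorem 1, and the proof of Theorem 2(b), concern only the induced permutations and apply unchanged. A directed ring containing the router is therefore feasible if and only if the signs $\operatorname{sgn}\varphi\operatorname{sgn}\psi$ of its directed stages have product 1.

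Take $r$ and $w$ as in Theorem 4, and let $L=\lfloor n/w\rfloor-R-3$. Use $L$ variable directed stages, the padding stage and the router. The path lengths in the padding stage can be chosen to give exactly $n$ vertices.

Split $\{1,\dots,w\}$ into two halves. In each variable stage, let $\varphi$ preserve the halves and let $\psi$ exchange them. Such a pair is given by four arbitrary members of $S_{w/2}$, and $\operatorname{sgn}\varphi\operatorname{sgn}\psi$ is the product of their signs times a constant.

Feasibility is thus decided by the sign product of $4L$ members of $S_{w/2}$. The number of infeasible rings is

$$\tfrac12\,\big((w/2)!\big)^{4L}\ \ge\ n^{2n}e^{-O(n\sqrt{\ln n})}.$$

Apply Theorem 3 with $w/2$ in place of $w$ and $K=4L$. As in (10), a valid inequality cuts off at most $e^{O(n\sqrt{\ln n})}$ of these rings. □

## 5 Algorithms

We return to the undirected problem. Theorem 4 concerns formulations that work for all cost vectors. For a single instance with optimal value $z^*$, the one inequality $cx\ge z^*$ closes the gap. A lower bound for a single instance must therefore restrict the cuts, and we consider those used in [8].

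A *feasibility cut* is an inequality

$$x(F)\le|F|-1\qquad(F\subseteq E)\tag{11}$$

that is valid for $\mathcal C_m$. The improved 2-index algorithm of [8] takes for $F$ the edge set of an infeasible solution, or a part of it delimited by an articulation pair. In the first case it uses the right-hand side $|F|-2$. This removes the same integer solutions, because a $2m$-regular graph cannot be changed into another by replacing one edge. We allow any $F$ for which (11) is valid, including inclusion-minimal sets.

By a *2-index algorithm* we mean a branch-and-cut algorithm in the variables $x_e$ with the following properties.

1) Every initial constraint and every cut is either a feasibility cut or is satisfied by all points of $Y_m$ in the current subproblem.

2) Branching loses no integer point of a subproblem.

3) A subproblem is discarded only if its linear relaxation is empty or has value at least that of a feasible solution.

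The improved 2-index algorithm has these properties, and would retain them if it separated all aggregated inequalities exactly.

**Lemma 3.** *On $t>4m$ given vertices, with prescribed ends $a_k,b_k$, at least $t^{mt}e^{-O(t)}$ distinct graphs are blocks.*

*Proof.* Construct $P_1,\dots,P_m$ in turn. Earlier paths forbid at most $2m-2$ edges at each vertex. Start $P_k$ at $a_k$ and extend it, avoiding $b_k$, until $4m-1$ vertices are unvisited. When $j\ge4m$ vertices are unvisited, there are at least $j-1-(2m-2)\ge j/2$ choices for the next one.

The unvisited vertices and the current end then form a set of $4m$ vertices, on which the allowed edges have minimum degree at least $2m+1$. By Ore's theorem [17], a graph on $s$ vertices with minimum degree at least $(s+1)/2$ has a Hamiltonian path between any two vertices. Hence $P_k$ can be completed to end at $b_k$.

Each path can thus be chosen in at least $\prod_{j=4m}^{t-1}(j/2)\ge t^te^{-O(t)}$ ways. A given graph arises from at most $m^{mt}$ sequences of paths. □

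**Theorem 7.** *For fixed $m\ge2$ and all sufficiently large $n$, there is an instance with costs in $\{1,2\}$ on which every 2-index algorithm generates at least*

$$n^{mn}\,e^{-O(n\ln\ln n)}$$

*distinct feasibility cuts.*

*Proof.* Let $w$ be the power of two with $\ln n\le w<2\ln n$. Consider rings made of three parts:

- a *main* rigid stage of type $(\mathrm{id},\mathrm{id})$;
- a fixed rigid stage of type $(\mathrm{id},\psi)$, where $\operatorname{sgn}\psi=-(-1)^m$, with blocks on $2m$ vertices;
- the router.

Only $O(w\ln w)$ vertices lie outside the main blocks. Partition the others into sets $V_1,\dots,V_w$ of sizes $t$ or $t+1$, where $t=n/w-O(\ln w)$, and fix the $2m$ ends in each set.

Let $\mathcal R$ be the family of rings obtained by placing an arbitrary block with these ends on each $V_i$. If $N_i$ is the number of such blocks on $V_i$, counted as graphs, then $|\mathcal R|=\prod_iN_i$. By Theorem 2(a), $\mathcal R\subseteq Y_m$.

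Give cost 1 to the fixed edges of these rings and to all edges inside each $V_i$. Give cost 2 to all other edges. Every member of $\mathcal R$ costs $mn$. By Theorem 1, the edges of cost 1 contain no feasible solution, so $z^*>mn$.

Every $x\in\mathcal R$ must violate some feasibility cut generated by the algorithm. Otherwise, by properties 1 and 2, it would belong to a subproblem at a leaf of the final search tree. That subproblem would have value at most $mn<z^*$, contrary to property 3.

Suppose that $x\in\mathcal R$ violates (11), so that it contains $F$. We claim that $F$ includes all edges of at least $w-1$ main blocks of $x$. If not, $x$ has edges $e,e'\notin F$ in two different main blocks $Q_i$ and $Q_j$.

In a stage of type $(\mathrm{id},\mathrm{id})$, the colors of the routes can be permuted independently in each block. We may therefore color the main stage so that both $e$ and $e'$ have color 1. Write $e=(p,p')$ and $e'=(s,s')$, oriented from entry to exit. Replace them by $(p,s')$ and $(s,p')$, which are new edges since they join different blocks.

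The result is a colored stage in which color 1 induces the transposition $(i\ j)$ and all other colors induce the identity. With the standard coloring of the second stage, the signs of the colors now multiply to $(-1)^m$. By Theorem 2(b), the modified ring is feasible. It still contains $F$, which contradicts the validity of (11). This proves the claim.

All blocks on $V_i$ have the same number of edges. The members of $\mathcal R$ violating a given feasibility cut therefore agree on $w-1$ fixed main blocks, and there are at most $\max_iN_i$ of them. By Lemma 3, the number of cuts is at least

$$\frac{\prod_iN_i}{\max_iN_i}\ \ge\ t^{m(w-1)t}\,e^{-O(n)}.$$

Finally, $(w-1)t=n-O(n/\ln n)$ and $\ln t=\ln n-O(\ln\ln n)$. □

By Lemma 1, $n^{mn}$ feasibility cuts always suffice, so the exponent $m$ is best possible. In the algorithm of [8], every cut derived from one infeasible solution has $F$ contained in that solution. One feasibility problem thus yields at most $2^{mn}$ distinct cuts, and the bound of Theorem 7 also holds for the number of feasibility problems solved.

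## 6 Conclusions

For fixed $m\ge2$, removing the cycle index from the $m$-PSP raises the size of an exact formulation from $O(m2^n)$ to $n^{\Theta(n)}$. Even complete descriptions of the polytopes for fewer than $m$ cycles would leave superexponentially many inequivalent inequalities to be added. Feasibility cuts, even minimal ones, can require $n^{(m-o(1))n}$ steps on one metric instance. These are worst-case results, and they do not concern the planar Euclidean instances tested in [8].

The exponents obtained for feasibility cuts and for the directed 2-PSP are sharp. For arbitrary inequalities in the undirected problem, we have only placed $\ln f_m(n)/(n\ln n)$ between $1+1/(2m+1)-o(1)$ and $m$. Its exact asymptotic behavior remains open.
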